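\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\eos}{\mathtt{eos}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Approximation Thresholds for Decoding and Conditioning Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
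Language and music models are decoded and constrained with heuristics. Pachet and Roy gave a reason for this: in succinctly represented autoregressive models, exact maximum a posteriori (MAP) decoding is NP-hard. We determine how closely the optimum can be approached. Suppose that there are $q$ ordinary tokens, that replacing token $t$ changes the probability of any continuation by a factor of at most $e^{\beta_t}$, and let $B=\sum_t\beta_t$. Approximating MAP within a factor $e^{cB}$ is NP-hard for every $c<1-1/q$, even when each $\beta_t$ is an arbitrarily small constant and the next-token distributions are almost uniform. A deterministic polynomial-time algorithm attains every $c>1-1/q$. For larger budgets, we show that the optimal black-box trade-off between search effort and error is given, up to lower-order terms, by Shannon's distortion--rate function, and is attained by best-of-$N$ sampling from an explicit proposal. We also find the exact polynomial-time threshold for approximating conditioned normalization constants and for the Kullback--Leibler bias of constrained sampling.
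\end{abstract}

\section{Introduction}

A system that writes a line of verse or completes a melody seldom returns the most probable solution under its model. It runs greedy search or beam search, or it draws several samples and keeps the best one. When the output has a prescribed form, it masks the forbidden tokens as it goes. Each procedure commits to a token before knowing what that token does to the rest of the sequence. One would like to know how much is lost in this way, and whether another efficient procedure could lose less.

Pachet and Roy \cite{pachet-roy} showed that some loss is unavoidable. They consider models
\[
P(x_{1:n})=\prod_{t=1}^n P(x_t\mid x_{<t})
\]
with conditionals computable in polynomial time. Their main theorem is that exact MAP decoding is NP-hard, and they also prove that the probability of terminating at a given length is \#P-hard to compute. These statements leave the size of the loss open. Moreover, in their reduction a single changed token can turn a certain continuation into an impossible one, so it does not cover models that react mildly to their context.

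Stronger negative results are known when that reaction is unrestricted. Chen et al.\ \cite{chen} prove that finding the best string of polynomial length in a recurrent network is NP-complete and APX-hard. Approximation is also hard for MAP assignments and conditional probabilities in belief networks \cite{abdelbar,dagum-luby}, and for the most probable string of a hidden Markov model \cite{lyngso}. Trauger and Tewari \cite{trauger} rule out efficient optimal decoding from next-token queries. Positive results assume that the optimum has large probability \cite{higuera}, or rely on finite-state structure \cite{sun-meel}. We know of no earlier result that matches an algorithm and a lower bound in terms of the strength of the dependence on context.

Our contribution is such a match. We measure the dependence by the sensitivity $\beta_t$ of continuations to token $t$, with total $B$. Theorem~\ref{thm:map} strengthens the theorem of Pachet and Roy to a sharp threshold: over $q$ tokens, polynomial time can guarantee a loss of $(1-1/q)B$ in log-probability, and any smaller constant is NP-hard. Ordinary beam search of subexponential width does not reach this threshold. Theorem~\ref{thm:budget} gives the whole trade-off between loss and black-box search effort. Theorem~\ref{thm:cond} gives the corresponding threshold for normalization and constrained sampling.

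Several tools are borrowed. Encoding NP witnesses with list-decodable codes is due to Kumar and Sivakumar \cite{kumar}. The hybrid argument is of the kind used in submodular maximization \cite{bfns}, and the derandomization by extreme points is that of Buchbinder and Feldman \cite{bf}. The proposal used for larger budgets is the inverse-gap weighting of the bandit literature \cite{abe-long,foster-rakhlin}. The main new step is Lemma~\ref{lem:step}, which shows that no choice of local probabilities makes a token more costly to guess than a uniformly distributed one, in error or in information.

\section{Setup}

The vocabulary is $A\cup\{\eos\}$, where $A=\{0,\dots,q-1\}$ and $q\ge2$ is fixed. As in \cite{pachet-roy}, a model is \emph{succinct} if its conditionals are rational numbers computable in polynomial time from its description and the prefix. An instance consists of a model and a length $n$ in unary. For $x\in A^n$ we write
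\[
W(x)=P(x\,\eos),
\]
and we assume that $W(x)>0$. Logarithms are natural.

\begin{definition}[Decoding error]
The error of $x\in A^n$ is $\err(x)=\max_{z\in A^n}\log\bigl(W(z)/W(x)\bigr)$.
\end{definition}

We call a model \emph{fixed-length} if it emits $\eos$ at position $n+1$ with probability one. For such a model, error zero is exactly unconstrained sentence-level MAP decoding. For other models it is MAP decoding with a prescribed terminal position.

\begin{definition}[Sensitivity]
An instance has sensitivity profile $(\beta_1,\dots,\beta_n)$ if
\begin{equation}\label{eq:sens}
P(y\,\eos\mid ua)\le e^{\beta_t}\,P(y\,\eos\mid ub)
\end{equation}
for all $t$, $u\in A^{t-1}$, $a,b\in A$ and $y\in A^{n-t}$. Its total sensitivity is $B=\sum_t\beta_t$.
\end{definition}

The condition has the same form as differential privacy \cite{dwork}. Every instance has a finite profile, and the condition puts no bound on the length of the model's memory. For example, if changing token $t$ moves each logit at position $s$ by at most $c_{ts}$, one can take $\beta_t=2\sum_{s>t}c_{ts}$. Algorithms receive a valid rational profile with the instance.

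Two lemmas are used throughout. The first bounds the error by a sum of local costs. For scores $\ell\in\mathbb{R}^A$ and $\beta\ge0$, put
\[
d_{\ell,\beta}(a,b)=\ell(a)-\ell(b)+\beta\,\one[a\ne b].
\]
For a prefix $u\in A^{t-1}$, let $d_u$ denote this function with $\ell(a)=\log P(a\mid u)$ and $\beta=\beta_t$.

\begin{lemma}\label{lem:hybrid}
For all $z,x\in A^n$,
\[
\log\frac{W(z)}{W(x)}\le\sum_{t=1}^n d_{x_{<t}}(z_t,x_t).
\]
\end{lemma}

\begin{proof}
Replace the tokens of $z$ by those of $x$ from left to right. Step $t$ contributes the ratio
\[
\frac{W(x_{<t}z_{\ge t})}{W(x_{\le t}z_{>t})}
=\frac{P(z_t\mid x_{<t})}{P(x_t\mid x_{<t})}\cdot
\frac{P(z_{>t}\,\eos\mid x_{<t}z_t)}{P(z_{>t}\,\eos\mid x_{<t}x_t)}.
\]
The last factor is $1$ if $z_t=x_t$, and at most $e^{\beta_t}$ otherwise. Take logarithms and sum.
\end{proof}

The second lemma is a standard concatenated code, which we prove in the form we need. It uses the theorem of Guruswami and Sudan \cite{gs}: given at most $T$ distinct points of $\mathbb{F}^2$ and $K\ge1$, all polynomials of degree at most $K$ passing through more than $\sqrt{KT}$ of the points can be listed in deterministic time polynomial in $T$ and $|\mathbb{F}|$.

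\begin{lemma}\label{lem:code}
Fix an integer $J\ge2$ and a rational $\delta\in(0,1)$. For every $k$ there is a polynomial-time computable map $C:\{0,1\}^k\to\mathbb{Z}_J^n$, with $n=\Theta(k)$, such that:
\begin{enumerate}[label=(\roman*)]
\item every codeword contains each symbol exactly $n/J$ times;
\item given $f_1,\dots,f_n:\mathbb{Z}_J\to\{0,1\}$, with averages $\bar f_t$, one can list in polynomial time all $w$ with $\sum_t\bigl(f_t(C(w)_t)-\bar f_t\bigr)\ge\delta n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda=\delta^2/(8J)$. Take the least prime $M$ for which $K=\lfloor\lambda\delta^2M/8\rfloor$ satisfies $K\ge1$ and $M^{K+1}\ge2^k$. By Bertrand's postulate, $M\log M=\Theta(k)$.

Let $h=\lceil\lambda^{-2}\log M\rceil$. Choose greedily $M$ words of $\mathbb{Z}_J^h$ that pairwise agree in at most a fraction $1/J+\lambda$ of the positions. This is possible because, by Hoeffding's inequality, each chosen word excludes at most a fraction $e^{-2\lambda^2h}\le M^{-2}$ of all words. The search takes time polynomial in $M$. Replace each word by the concatenation of its $J$ translates by constants modulo $J$. This balances the symbols and preserves the agreement fractions. Index the resulting \emph{inner words} by $\mathbb{F}_M$. To encode $w$, view it as a polynomial of degree at most $K$ over $\mathbb{F}_M$ and concatenate the inner words of its $M$ values. Then $n=MJh=\Theta(k)$, and (i) holds.

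For (ii), fix one of the $M$ blocks. Call an inner word $c$ \emph{good} for this block if $f_t(c_t)-\bar f_t$ averages at least $\delta/2$ over its positions. Suppose that there are $G\ge1$ good words. Let $\mu_t$ be the empirical distribution of their symbols at position $t$, and let $\mu$ be uniform on $\mathbb{Z}_J$. The average of $\|\mu_t\|_2^2$ is the mean agreement fraction of two independently chosen good words. Hence $\|\mu_t-\mu\|_2^2$ averages at most $\lambda+1/G$. By Cauchy--Schwarz,
\[
\delta/2\le\operatorname{avg}_t\langle f_t,\mu_t-\mu\rangle\le\sqrt{J(\lambda+1/G)},
\]
so $G\le1/\lambda$.

The pairs consisting of a block and a good inner word therefore form at most $M/\lambda$ points of $\mathbb{F}_M^2$. The polynomial of any $w$ as in (ii) passes through at least $\delta M/2>\sqrt{KM/\lambda}$ of them. List these polynomials by the Guruswami--Sudan algorithm and test each one.
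\end{proof}

\section{Approximate MAP decoding}

We write ETH for the hypothesis that, for some $c>0$, 3-SAT with $k$ variables cannot be solved in time $O(2^{ck})$ \cite{ip}.

\begin{theorem}\label{thm:map}
Fix $q\ge2$.
\begin{enumerate}[label=(\alph*)]
\item For all rational $\beta>0$ and $0<\varepsilon<1-1/q$, it is NP-hard to find a sentence with
\[
\err(x)\le(1-1/q-\varepsilon)B.
\]
This holds for succinct fixed-length models in which every $\beta_t\le\beta$, $B=\Theta(n)$, and every token of $A$ has conditional probability in $[(1-\varepsilon)/q,(1+\varepsilon)/q]$ at positions $1,\dots,n$. Under ETH, the task requires time $2^{\Omega(n)}$ on models of size polynomial in $n$.
\item Given any succinct instance, its profile, and $\eta\in(0,1)$, a deterministic algorithm finds a sentence with
\[
\err(x)\le(1-1/q)B+\eta
\]
in time polynomial in the input size and $\log(1/\eta)$.
\end{enumerate}
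\end{theorem}

\begin{proof}
(a) Choose a rational $\delta\in(0,\varepsilon)$ with
\begin{equation}\label{eq:delta}
(1-\delta)^2(1-1/q-2\delta)>1-1/q-\varepsilon.
\end{equation}
Let $\varphi$ be a 3-CNF formula with $k$ variables, and let $C$ be the code of Lemma~\ref{lem:code} with $J=q$. Call its length $n_0$; we may assume that $n_0\ge1/\delta$. Writing $\agr$ for the number of agreeing positions, define on $A^{n_0}$
\[
I(x)=\max\Bigl(\{0\}\cup\bigl\{\agr(x,C(w))-\lceil(1/q+\delta)n_0\rceil: w\models\varphi\bigr\}\Bigr).
\]
With $f_t$ the indicator of $x_t$, Lemma~\ref{lem:code} lists every $w$ that could contribute a positive value. So $I$ is computable in polynomial time. Changing one token changes $I$ by at most one. If $\varphi$ is unsatisfiable, $I$ vanishes identically. Otherwise $\max I\ge(1-1/q-2\delta)n_0$.

Put
\[
F=\beta I,\qquad B=\beta n_0,\qquad m=\lceil B/\delta\rceil,\qquad \gamma=(1-\delta)/m,
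\]
so that $0\le\gamma F\le\delta$. The model first emits a uniform word $x\in A^{n_0}$. It then emits $m$ tokens independently, with probability $(1+\gamma F(x))/q$ for token $0$, probability $(1-\gamma F(x))/q$ for token $1$, and probability $1/q$ for each other token. Finally it emits $\eos$. This is a succinct fixed-length model with $n=n_0+m=\Theta(k)$, and its probabilities lie in the stated range.

Changing one of the first $n_0$ tokens changes $F$ by at most $\beta$. It therefore changes each of the last $m$ log-probabilities by at most $\gamma\beta/(1-\delta)=\beta/m$. The last $m$ tokens affect no later conditional. Thus $(\beta,\dots,\beta,0,\dots,0)$ is a valid profile, with total $B$.

A sentence whose first $n_0$ tokens have $I=0$ has probability $q^{-n}$. If $\varphi$ is satisfiable, the largest log-probability exceeds $\log q^{-n}$ by
\[
m\log(1+\gamma\max F)\ge\frac{m\gamma\max F}{1+\delta}\ge(1-\delta)^2\max F>(1-1/q-\varepsilon)B,
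\]
using \eqref{eq:delta}. A decoder with the stated error consequently returns a sentence with $I>0$ if and only if $\varphi$ is satisfiable. This proves NP-hardness, and the ETH bound follows from $n=\Theta(k)$.

\medskip
(b) We first claim that for any $\ell$ and $\beta$ there is a distribution $p$ on $A$ with
\begin{equation}\label{eq:local}
\E_{b\sim p}\,d_{\ell,\beta}(a,b)\le(1-1/q)\beta\qquad\text{for every }a\in A.
\end{equation}
If $\beta=0$, put all the mass on a maximizer of $\ell$. Otherwise take $p(b)\propto e^{q\ell(b)/\beta}$. Its entropy $H(p)$ is at most $\log q$, so
\[
\ell(a)-\E_p\ell=\frac\beta q\bigl(\log p(a)+H(p)\bigr)
\le\frac\beta q\log\bigl(qp(a)\bigr)\le\beta\bigl(p(a)-1/q\bigr).
\]
Adding $\beta(1-p(a))$ gives \eqref{eq:local}.

The algorithm maintains a distribution $\mu_t$ on at most $1+qt$ prefixes of length $t$, starting with the empty prefix. Given $\mu_{t-1}$, with support $U$, it takes $\mu_t$ to be a vertex of the polytope of nonnegative vectors indexed by $U\times A$ that satisfy
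\begin{align*}
\sum_b\mu_t(ub)&=\mu_{t-1}(u) &&(u\in U),\\
\sum_{u,b}\mu_t(ub)\,d_u(a,b)&\le(1-1/q)\beta_t &&(a\in A).
\end{align*}
The polytope is bounded, and it is nonempty by \eqref{eq:local}. There are $|U|+q$ constraints besides nonnegativity, so a vertex has at most $|U|+q$ nonzero coordinates.

Let $z$ maximize $W$. The marginal of $\mu_n$ on the first $t$ tokens is $\mu_t$. Lemma~\ref{lem:hybrid} and the constraints with $a=z_t$ give $\E_{\mu_n}\err(x)\le(1-1/q)B$. The algorithm returns the most probable sentence in the support of $\mu_n$.

To work with rational numbers, round every score $\log P(a\mid u)$ to a dyadic number within $\eta/(2n)$. Inequality \eqref{eq:local} applies to the rounded scores, so the programs stay feasible, and the error grows by at most $\eta$. The previous weights occur only on the right-hand sides. By Cramer's rule, each step therefore multiplies the common denominator of the weights by an integer whose bit length is polynomial in the input size and $\log(1/\eta)$. All $n$ programs thus have polynomial size, and their vertices can be found in polynomial time.
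\end{proof}

An exact decoder has error zero, so part (a) contains Theorem~1 of \cite{pachet-roy}.

\begin{remark}
By \eqref{eq:local} and Lemma~\ref{lem:hybrid}, a single sample drawn at temperature $\beta_t/q$ at each position $t$ has expected error at most $(1-1/q)B$. Greedy search has error at most $B$, and ordinary beam search of width $e^{o(n)}$ does not improve that constant. To see this, let the tokens be independent, with token $0$ more likely than each other token by a factor $1+1/n$. Let $P(\eos\mid x)=e^{-\beta j}$, where $j$ is the number of zeros in $x\in A^n$. Every word in the beam at length $n$ has $n-o(n)$ zeros, and hence error $(1-o(1))\beta n$.
\end{remark}

\section{Unary-constrained MAP decoding}

Unary constraints restrict position $t$ to a nonempty set $S_t\subseteq A$. The error is then measured against the best feasible sentence. Inpainting is the case in which each $S_t$ is either $A$ or a singleton.

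\begin{corollary}
Under unary constraints, error $\sum_t(1-1/|S_t|)\beta_t+\eta$ is attainable in deterministic polynomial time. For $\beta$ and $\varepsilon$ as in Theorem~\ref{thm:map}, error $(1-1/q-\varepsilon)\beta n$ is NP-hard to attain when $\beta_t=\beta$ for all $t$ and only the position of $\eos$ is constrained.
\end{corollary}

\begin{proof}
For the algorithm, replace $A$ by $S_t$ at step $t$ of part (b). For hardness, use the function $I$ of part (a), put $n=n_0$, and choose a rational $\omega$ with $(1-\delta)\beta\le\log\omega\le\beta$. The model emits a uniform $x\in A^n$ and then emits $\eos$ with probability $\omega^{I(x)-n}$. Otherwise it emits $0\,\eos$. This model has profile $(\beta,\dots,\beta)$. If $\varphi$ is satisfiable, a word with $I=0$ has error $\max I\cdot\log\omega$, which exceeds $(1-1/q-\varepsilon)\beta n$ by \eqref{eq:delta}.
\end{proof}

A prescribed length is a metrical constraint with unit weights, as noted in \cite{pachet-roy}. The lower bound therefore applies to metrical decoding too.

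\section{Decoding with a larger budget}

We next ask how much search is needed to go below the threshold. Here the model is a black box with real-valued conditionals. A \emph{rollout} builds one word of $A^n$ from left to right, choosing tokens by any rule and observing the next-token distribution after every prefix, including the whole word. Any next-token query at a prefix of length at most $n$ can be answered within one rollout.

Let $\kl(g\|v)$ be the relative entropy between Bernoulli laws with means $g$ and $v$. For $r\ge0$, define
\[
\Delta(r)=\min\Bigl\{\sum_t\beta_t(1-g_t):\ g\in[1/q,1]^n,\ \sum_t\kl(g_t\|1/q)\le r\Bigr\}.
\]
This is Shannon's distortion--rate function \cite{shannon} for a uniform word under Hamming distortion with weights $\beta_t$.

To attain it we need a refinement of \eqref{eq:local}. The sampler must choose its distribution $p$ without knowing the optimal token $a$. The analysis may then tilt $p$ towards $a$, at a price in relative entropy.

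\begin{lemma}\label{lem:step}
Let $\ell\in\mathbb{R}^A$, $\beta\ge0$ and $g_0\in[1/q,1]$. There is a distribution $p$ on $A$ such that, for every $a\in A$, some distribution $Q_a$ satisfies
\[
\E_{b\sim Q_a}d_{\ell,\beta}(a,b)\le\beta(1-g_0),\qquad
\KL(Q_a\|p)\le\kl(g_0\|1/q),\qquad Q_a\le2q^2p.
\]
\end{lemma}

\begin{proof}
If $\beta=0$ or $g_0=1/q$, use \eqref{eq:local} with $Q_a=p$. If $g_0=1$, take $p$ uniform and let $Q_a$ be the point mass $\delta_a$. In the remaining cases, rescale so that $\beta=1$. Put $\pi=1/q$ and $\rho=\kl(g_0\|\pi)\in(0,\log q)$, and define
\[
\psi(s)=\frac{e^s-1}{s}=\int_0^1e^{su}\,du,\qquad
s_0=\log\frac{g_0(1-\pi)}{\pi(1-g_0)},\qquad c=\pi\psi(s_0)\ge\pi.
\]
Take
\begin{equation}\label{eq:igw}
p(b)=\frac{c\pi}{\tau-\ell(b)},
\end{equation}
where $\tau>\max\ell$ is the unique number for which these values sum to one.

Fix $a$ and write $v=p(a)$. We have $\tau-\E_p\ell=c$ and $\tau-\ell(a)=c\pi/v$. Hence the mean cost under $p$ is
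\[
G(v)=1-v+c(1-\pi/v).
\]
We use $Q_a=\alpha p+(1-\alpha)\delta_a$ with $\alpha\in[0,1]$. Its mean cost is $\alpha G(v)$, its relative entropy to $p$ is $\kl(Q_a(a)\|v)$, and $Q_a\le p/v$.

If $v\le\pi^2/2$, then $G(v)\le1+\pi(1-2/\pi)<0$, and $\alpha=1$ meets all three requirements. For larger $v$ the third requirement is automatic. If $v\ge e^{-\rho}$, then $\alpha=0$ meets the other two.

For $v\in(0,e^{-\rho})$, let $g=g(v)\in(v,1)$ solve $\kl(g\|v)=\rho$, and put
\[
y=\frac{1-v}{1-g}>1,\qquad s=\log\frac{g(1-v)}{v(1-g)}>0.
\]
The choice $\alpha=1/y$ gives $Q_a(a)=g$, and so relative entropy $\rho$. It remains to show that $G(v)\le(1-g_0)y$. After multiplication by $v$, this reads
\begin{equation}\label{eq:tangent}
h(v):=(1-g_0)\,v\,y(v)-v(1-v)\ \ge\ c(v-\pi).
\end{equation}
We prove that $h$ is convex on $(0,e^{-\rho})$ and that the right side is its tangent at $\pi$.

Implicit differentiation, together with $g-v=v(1-g)(e^s-1)$, gives
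\[
g'=\frac{(1-g)\psi(s)}{1-v},\qquad
y'=\frac{y\,(\psi(s)-1)}{1-v}>0,\qquad
s'=\frac{\psi(s)/g-1/v}{1-v}.
\]
At $v=\pi$ we have $g=g_0$, $s=s_0$ and $(1-g_0)y=1-\pi$. Thus $h(\pi)=0$ and
\[
h'(\pi)=(1-\pi)+\pi(\psi(s_0)-1)-(1-2\pi)=c.
\]

The integral formula shows that $0<\psi'\le\psi$. By Cauchy--Schwarz it also gives $\psi(s)e^{-s}=\psi(-s)\ge1/\psi(s)$. Since $v/g=v+(1-v)e^{-s}$,
\[
vs'=\frac{v(\psi(s)-1)}{1-v}+\psi(s)e^{-s}-1\ge-\frac{\psi(s)-1}{\psi(s)}.
\]
Taking the logarithmic derivative of $y'$, we obtain
\[
\frac{vy''}{y'}=\frac{vy'}{y}+\frac{v}{1-v}+\frac{\psi'(s)}{\psi(s)-1}\,vs'
\ge-\frac{\psi'(s)}{\psi(s)}\ge-1.
\]
Therefore $(vy)''=2y'+vy''>0$. The function $-v(1-v)$ is also convex, so $h$ is convex and \eqref{eq:tangent} follows.
\end{proof}

\begin{theorem}\label{thm:budget}
Fix any profile and any $r\ge0$. Put $\kappa=2+\log(2q^2)$ and $V=\sum_t\beta_t^2$.
\begin{enumerate}[label=(\alph*)]
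\item There is a left-to-right sampler such that, on every model with this profile, the best of $\lceil4e^{r+2\sqrt{\kappa r}}\rceil$ independent samples has error at most $\Delta(r)+2\sqrt V$ with probability at least $2/3$.
\item For every randomized algorithm making at most $N$ rollouts, there is a model with this profile on which its error is less than $\Delta(r)$ with probability at most $(N+1)e^{-r}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $(g_t)$ attain $\Delta(r)$. At position $t$, the sampler applies Lemma~\ref{lem:step} to $\ell=\log P(\cdot\mid x_{<t})$, $\beta_t$ and $g_t$, and draws $b_t$ from the resulting distribution $p$. It sets $x_t=b_t$ if $\ell(b_t)\ge\max\ell-\beta_t$. Otherwise it takes $x_t$ to be the first maximizer of $\ell$.

Let $z$ maximize $W$, and put $D_t=d_{x_{<t}}(z_t,x_t)$. A replacement raises the score by more than $\beta_t$, so $D_t\le d_{x_{<t}}(z_t,b_t)$. Given the past, $D_t$ lies in an interval of length $2\beta_t$. Its conditional variance is thus at most $\beta_t^2$ under any law of $b_t$.

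For the analysis, let $\mathbb{Q}$ be the law of the process in which $b_t$ is drawn from $Q_{z_t}$ instead of $p$. Put $L_t=\log\bigl(Q_{z_t}(b_t)/p(b_t)\bigr)$. Under $\mathbb{Q}$, the conditional means of $D_t$ and $L_t$ are at most $\beta_t(1-g_t)$ and $\kl(g_t\|1/q)$, respectively.

To bound the variance of $L_t$, note that for all real $u$,
\[
u^2\le(2+\max(u,0))(u-1+e^{-u}).
\]
For $u\le0$ this is Taylor's inequality. For $u\ge0$ it is equivalent to $\tanh(u/2)\le u/2$. Putting $u=\log\lambda$ gives
\[
\lambda\log^2\lambda\le\kappa(\lambda\log\lambda-\lambda+1)\qquad(0\le\lambda\le2q^2).
\]
Averaging under $p$ with $\lambda=Q_{z_t}/p$ shows that the conditional second moment of $L_t$ under $\mathbb{Q}$ is at most $\kappa\kl(g_t\|1/q)$.

Subtracting conditional means from $\sum D_t$ and $\sum L_t$ yields martingales with variances at most $V$ and $\kappa r$. By Chebyshev's inequality, the event
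\[
\sum_tD_t\le\Delta(r)+2\sqrt V,\qquad\sum_tL_t\le r+2\sqrt{\kappa r}
\]
has $\mathbb{Q}$-probability at least $1/2$. Since $\sum_t L_t$ is the log-likelihood ratio of the two processes, the event has probability at least $\frac12e^{-r-2\sqrt{\kappa r}}$ under the actual sampler. On this event, Lemma~\ref{lem:hybrid} gives the required error. The stated number of samples all miss it with probability at most $e^{-2}<1/3$.

\medskip
(b) Write $\Delta=\Delta(r)$, which we may assume positive, and $\dist(x,z)=\sum_t\beta_t\one[x_t\ne z_t]$. For fixed $x$, let $\theta$ be the fraction of words $z$ with $\dist(x,z)<\Delta$. Let $g_t$ be the probability that $z_t=x_t$ when $z$ is uniform among these words. Then $\sum_t\beta_t(1-g_t)<\Delta$. Raising each $g_t$ to $\max(g_t,1/q)$ increases neither this sum nor $\sum_t\kl(g_t\|1/q)$. By the definition of $\Delta$, the latter sum must exceed $r$. Superadditivity of relative entropy with respect to a product measure now gives
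\[
\log(1/\theta)\ge\sum_t\kl(g_t\|1/q)>r.
\]

Choose $z\in A^n$ uniformly. The model $P_z$ emits a uniform $x\in A^n$, followed by $\eos$ with probability $\exp(-\min\{\dist(x,z),\Delta\})$, and by $0\,\eos$ otherwise. It has the required profile, and $\err(x)=\min\{\dist(x,z),\Delta\}$.

Fix the coins of the algorithm and run it on the model in which this termination probability is always $e^{-\Delta}$. Its rollouts and its output are at most $N+1$ words that do not depend on $z$. With probability at least $1-(N+1)e^{-r}$, all of them are at distance at least $\Delta$ from $z$. The run on $P_z$ is then identical, and its error is $\Delta$. Averaging over the coins and fixing a suitable $z$ completes the proof.
\end{proof}

\begin{corollary}
Fix $\beta>0$ and let $\beta_t=\beta$ for all $t$. Let $e_n(N)$ be the infimum of the errors that can be guaranteed with probability $2/3$ using $N$ rollouts. If $N\to\infty$ and $\log N=o(n)$, then
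\[
e_n(N)=\beta\Bigl(1-\frac1q\Bigr)n-(1+o(1))\,\frac{\beta}{q}\sqrt{2(q-1)\,n\log N}.
\]
If $(\log N)/n\to\kl(1-D\|1/q)$ with $0<D<1-1/q$, then $e_n(N)=(D+o(1))\beta n$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:budget} gives
\[
\Delta\bigl(\log(2N+2)\bigr)\le e_n(N)\le\Delta\bigl(\log N-O(\sqrt{\log N})\bigr)+2\beta\sqrt n.
\]
For $r\le n\log q$, convexity gives $\Delta(r)=\beta n(1-g)$, where $g\ge1/q$ solves $\kl(g\|1/q)=r/n$. The second claim follows by continuity. The first follows from $\kl(1/q+u\|1/q)\sim q^2u^2/(2(q-1))$ as $u\to0$.
\end{proof}

\section{Approximate conditioning on a terminal token at fixed length}

We turn to sampling. Under unary constraints and a prescribed terminal position, the normalization constant and the conditional law are
\[
Z=\sum_{x\in S_1\times\dots\times S_n}W(x),\qquad P^*(x)=W(x)/Z\quad\text{for feasible }x.
\]
For $c>0$, consider two tasks on succinct models with profile $(\beta,\dots,\beta)$:
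\begin{itemize}
\item \emph{$c$-normalization}: given a rational $\tau>0$, distinguish $Z\le\tau$ from $Z\ge e^{cn}\tau$;
\item \emph{$c$-sampling}: sample from a law $\nu$ with $\KL(\nu\|P^*)\le cn$.
\end{itemize}
The second task puts a number on the inferential bias discussed in \cite{pachet-roy}.

For a distribution $p$ on $A$ and $\xi\in\mathbb{R}^A$, let $\Phi_p(\xi)=\log\sum_ap(a)e^{\xi_a}$ and $p^\xi(a)=p(a)e^{\xi_a-\Phi_p(\xi)}$. Define
\begin{equation}\label{eq:sigma}
\sigma_q(\beta)=\max_{p,\,X}\ \bigl(\E\,\Phi_p(X)-\Phi_p(\E X)\bigr),
\end{equation}
where $X$ ranges over random vectors in $[0,\beta]^A$. Since $\Phi_p$ is convex, replacing $X$ by a random vertex of the cube with conditional mean $X$ cannot decrease the objective. We may thus restrict to $X\in\{0,\beta\}^A$. By compactness the maximum is attained, both overall and for each fixed $p$.

\begin{theorem}\label{thm:cond}
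Fix $q\ge2$ and a rational $\beta>0$.
\begin{enumerate}[label=(\alph*)]
\item If $0<c<\sigma_q(\beta)$, then $c$-normalization is NP-hard, and $c$-sampling is impossible in expected polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Both statements hold with $S_t=A$ for all $t$.
\item If $c>\sigma_q(\beta)$, then $c$-sampling is possible in expected polynomial time, and $c$-normalization has a bounded-error randomized polynomial-time algorithm.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By continuity in \eqref{eq:sigma}, we can fix a positive rational distribution $p$, an integer $J\ge2$, a table $\chi:\mathbb{Z}_J\times A\to\{0,1\}$, a number $\beta'\in(0,\beta]$ with $e^{\beta'/J}$ rational, and a rational $\delta\in(0,1/2)$ such that
\begin{equation}\label{eq:gap}
\frac1J\sum_j\Phi_p\bigl(\beta'\chi(j,\cdot)\bigr)-\Phi_p(\beta'\bar\chi)\ge c+3\delta\beta,
\qquad\text{where }\bar\chi(a)=\frac1J\sum_j\chi(j,a).
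\end{equation}
Given a 3-CNF formula $\varphi$, encode its assignments by the code $C$ of Lemma~\ref{lem:code}, of length $n\ge1/\delta$. Put
\[
F_0(x)=\sum_t\bar\chi(x_t)+\lceil\delta n\rceil,\qquad
F(x)=\max\Bigl(\{F_0(x)\}\cup\Bigl\{\sum_t\chi(C(w)_t,x_t):w\models\varphi\Bigr\}\Bigr).
\]
Lemma~\ref{lem:code} with $f_t=\chi(\cdot,x_t)$ computes $F$ in polynomial time. The values of $F$ are multiples of $1/J$ in $[0,2n]$, and changing one token changes $F$ by at most one.

The model emits $n$ independent tokens with law $p$. It then emits $\eos$ with the rational probability $e^{\beta'(F(x)-2n)}$, and $0\,\eos$ otherwise. It is succinct and has profile $(\beta,\dots,\beta)$.

If $\varphi$ is unsatisfiable, then $F=F_0$, and $Z$ equals the efficiently computable rational number
\[
\tau=\exp\bigl(\beta'(\lceil\delta n\rceil-2n)+n\Phi_p(\beta'\bar\chi)\bigr).
\]
If $w\models\varphi$, bound $F$ below by the term for $w$. Since $C(w)$ uses all symbols equally often, \eqref{eq:gap} gives
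\[
\log(Z/\tau)\ge(c+3\delta\beta)n-\beta'\lceil\delta n\rceil\ge(c+\delta\beta)n.
\]
So $c$-normalization is NP-hard.

For sampling, let $P_0^*$ be the conditional law obtained with $F_0$ in place of $F$. Then
\[
\KL(\nu\|P^*)=\KL(\nu\|P_0^*)-\beta'\,\E_\nu(F-F_0)+\log(Z/\tau).
\]
If $\varphi$ is satisfiable and the left side is at most $cn$, it follows that $\E_\nu(F-F_0)\ge\delta n$. Since $0\le F-F_0\le n$, a sample has $F>F_0$ with probability at least $\delta$. This never happens when $\varphi$ is unsatisfiable. Truncating the running time and repeating puts 3-SAT in RP.

\medskip
(b) We claim that for each $p$ there is $\zeta\in[0,\beta]^A$ with
\begin{equation}\label{eq:center}
\KL(p^\zeta\|p^\xi)\le\sigma_q(\beta)\qquad\text{for all }\xi\in[0,\beta]^A.
\end{equation}
The argument is the one behind the redundancy--capacity theorem \cite{cover-thomas}. Let $X$ be optimal in \eqref{eq:sigma} for this $p$, and put $\zeta=\E X$. Moving the law of $X$ towards the point mass at $\xi$ cannot increase the objective. Differentiating in that direction gives
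\[
\Phi_p(\xi)-\E\,\Phi_p(X)-\langle p^\zeta,\xi-\zeta\rangle\le0.
\]
Hence
\[
\KL(p^\zeta\|p^\xi)=\Phi_p(\xi)-\Phi_p(\zeta)-\langle p^\zeta,\xi-\zeta\rangle
\le\E\,\Phi_p(X)-\Phi_p(\zeta)\le\sigma_q(\beta).
\]

Fix $c'$ strictly between $\sigma_q(\beta)$ and $c$. The divergence in \eqref{eq:center} is convex in $\xi$, so it suffices to check the $2^q$ vertices. It is also Lipschitz in $\zeta$, uniformly in $p$ and $\xi$. A search over a fixed finite grid, on which every $e^{\zeta_a}$ is rational, therefore finds $\zeta$ satisfying \eqref{eq:center} with bound $c'$.

At a feasible prefix $u\in A^{t-1}$, let $p$ be $P(\cdot\mid u)$ restricted to $S_t$ and renormalized. The sampler draws the next token from $p^\zeta$. To compare this with $P^*$, let $Z(ua)$ be the sum of $P(y\,\eos\mid ua)$ over feasible suffixes $y$. Summing \eqref{eq:sens} gives $Z(ua)\le e^\beta Z(ub)$. Thus $P^*(\cdot\mid u)=p^\xi$ for the vector
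\[
\xi_a=\log Z(ua)-\min_b\log Z(ub)\in[0,\beta].
\]
By the chain rule, the law $\nu$ of the sampler satisfies $\KL(\nu\|P^*)\le c'n$.

For normalization, draw $x\sim\nu$ and compute $\widehat Z=W(x)/\nu(x)$. Then
\[
\log Z-\log\widehat Z=\sum_t\log\frac{\nu(x_t\mid x_{<t})}{P^*(x_t\mid x_{<t})}.
\]
Each summand lies in $[-2\beta,2\beta]$ and has conditional mean in $[0,c']$. By Chebyshev's inequality, the sum lies in $[-4\beta\sqrt n,\ c'n+4\beta\sqrt n]$ with probability at least $3/4$. For large $n$ this interval is shorter than $cn$, which decides the task. Bounded $n$ is handled by enumeration.
\end{proof}

\begin{corollary}
Let $\psi(\beta)=(e^\beta-1)/\beta$ and
\[
\sigma_\infty(\beta)=\log\psi(\beta)-1+1/\psi(\beta)\le\beta^2/8.
\]
Masking forbidden tokens and renormalizing gives $\KL(\nu\|P^*)\le\sigma_\infty(\beta)\,n$. Moreover, $\sigma_q(\beta)\to\sigma_\infty(\beta)$ as $q\to\infty$.
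\end{corollary}

\begin{proof}
Put $f(\theta)=\log(1+\theta(e^\beta-1))-\theta\beta$. Differentiation shows that its maximum on $[0,1]$ is $\sigma_\infty(\beta)$, the logarithm of Specht's ratio \cite{specht}. Hoeffding's lemma bounds it by $\beta^2/8$. For $\xi\in[0,\beta]^A$, convexity of the exponential gives
\[
\KL(p\|p^\xi)=\Phi_p(\xi)-\langle p,\xi\rangle\le f(\langle p,\xi\rangle/\beta)\le\sigma_\infty(\beta).
\]
Masking is the sampler above with $\zeta=0$, so the chain rule proves the first claim. The same inequality, with $\Phi_p(\E X)\ge\langle p,\E X\rangle$, gives $\sigma_q\le\sigma_\infty$. Conversely, take $p$ uniform and let $X$ be $\beta$ times the indicator of a uniformly random $j$-element subset of $A$. This gives $\sigma_q(\beta)\ge f(j/q)$ for every $0\le j\le q$, and the limit follows.
\end{proof}

\section{Discussion}

These results say how much room there is to improve the usual heuristics in the worst case. With two tokens, sampling at a suitable temperature halves the error bound of greedy search, and a beam of at most $2n+1$ prefixes chosen by linear programming does so deterministically. With a large vocabulary, $1-1/q$ is close to one, so no polynomial-time decoder has a much better guarantee in terms of $B$ than greedy search, unless $\mathrm{P}=\mathrm{NP}$. In the same regime, plain masking has nearly the smallest bias that an efficient sampler can guarantee, unless $\mathrm{NP}=\mathrm{RP}$.

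The scope of the statements has limits. The algorithms need an upper bound on the sensitivities, and we give no method for certifying one. The hard models belong to the general succinct class, so a particular architecture may admit better algorithms. The exact exponent of Theorem~\ref{thm:budget} is proved for black-box access. For algorithms that read the description of the model, Theorem~\ref{thm:map} shows under ETH that exponential time is needed below the threshold, but it does not identify the base.

\section{Conclusion}

The NP-hardness of exact MAP decoding is one end of a range of hardness that extends up to error $(1-1/q)B$ and stops there. It persists when every token has an arbitrarily small constant effect on the future. Below the threshold, the black-box cost of decoding follows the distortion--rate curve of a uniform source. Conditioning has its own threshold, $\sigma_q(\beta)$ per token, which governs both the estimation of normalization constants and the bias of constrained samples.

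\end{document}
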